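# On diffusion-based generative models and their query complexity: sharp bounds when the score is accurate along the auxiliary process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruno, Zhang, Lim, Akyildiz and Sabanis bound the Wasserstein-2 error of diffusion models for strongly log-concave data on $\mathbb R^M$. They assume a Lipschitz score network whose squared error $\varepsilon$ is measured along the learned reverse process. We study how many network evaluations any sampler needs under these assumptions. Already for a Gaussian with unknown mean the answer is $\widetilde\Theta(L\varepsilon)$, where $L$ is the Lipschitz constant of the network, throughout a polynomial range of $L$ and $\varepsilon$. Above this threshold the optimal error $O(\sqrt\varepsilon)$ is attainable. Below it, a sampler does essentially no better than one that ignores the network. For the whole strongly log-concave class and networks that are $1/2$-Hölder in time, the worst-case cost is $\widetilde\Theta(\sqrt M)$. For $\alpha$-Hölder networks, a schedule fixed in advance needs $\widetilde\Theta(M^{1/(2\alpha)})$ noise levels, even when $\varepsilon$ is of order $\log M$. The upper bounds come from an exponential Euler scheme with random step sizes and contain no Grönwall factor.

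## 1 Introduction

A score-based generative model draws samples by simulating a reverse diffusion whose drift is supplied by a trained network (Song et al., 2021). Its cost is the number of network evaluations. Most convergence results assume that the network is accurate under the marginals of the forward process.

Bruno et al. (2025) take a different route. They measure the score error along an *auxiliary process*, the reverse diffusion driven by the network itself, and they impose regularity on the network instead of on the true score. For a Gaussian with unknown mean and an affine network, they obtain a discretization error of order $\sqrt M\gamma$, where $\gamma$ is the step size. For strongly log-concave data and a general network that is $\alpha$-Hölder in time, they obtain $M\gamma^\alpha$ or $\sqrt M\gamma^{1/2}$, with constants that grow faster than exponentially in the time horizon.

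We ask how far any sampler can improve on this. One might expect the dimension to disappear, since well-conditioned log-concave distributions can be sampled with $M^{o(1)}$ exact gradient queries (OpenAI, 2026). For a Gaussian with unknown mean, a single exact score evaluation determines the target.

We show that the dimension does not disappear, and that the cost is created by the score error. A small error allows the network to steer its own auxiliary process to a secret location, and to disclose the data only to trajectories that pass through it. For example, we construct networks with dimension-free first and second spatial derivatives whose auxiliary process ends within $O(M^{1/4})$ of a Gaussian target in $W_2$. Any sampler with at most $c\sqrt M/\log M$ evaluations has error at least $0.9\sqrt M$ on one of them. Ignoring the network and returning $\mathcal N(0,I_M)$ gives error $\sqrt M$.

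Our results concern total squared errors $1\le\varepsilon\ll M$, for which the error per coordinate tends to zero. This regime is hard to avoid in high dimension: even the plug-in score of a Gaussian, fitted to $n$ observations, has $\varepsilon\approx M/(2n)$.

*Notation.* We write $\ell=\log M$ and assume that $M$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Theorem 4, Corollary 5 and Lemma 10, where they may depend on the parameter $m$ of Assumption C. Tildes in asymptotic notation hide powers of $\ell$. The law of $X$ is $\mathcal L(X)$.

## 2 Technical Background

Let $p_t$ be the density of the forward process
$$dX_t=-X_t\,dt+\sqrt2\,dB'_t,\qquad X_0\sim\pi_{\mathsf D}.$$
Fix a horizon $T\in[\ell/2,\ell]$ and an early stopping time $\epsilon\in(0,1/M]$, and put $S=T-\epsilon$. These choices make the initialization and early stopping errors $O(1)$.

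Given a trained network $s(t,\hat\theta,x)$, define
$$g(t,x)=x+s(T-t,\hat\theta,x),\qquad g^*(t,x)=x+\nabla\log p_{T-t}(x).$$
The auxiliary process of Bruno et al. is
$$dY_t=\big(-Y_t+2g(t,Y_t)\big)\,dt+\sqrt2\,dB_t,\qquad Y_0\sim\mathcal N(0,I_M).\tag{1}$$
The score errors along the auxiliary and the forward process are
$$\mathcal E_{\rm aux}=\mathbb E\int_0^S|g-g^*|^2(t,Y_t)\,dt,\qquad \mathcal E_{\rm fwd}=\mathbb E\int_0^S|g-g^*|^2(t,X_{T-t})\,dt.$$
The next two assumptions correspond to their Assumptions 3 and 4 (see Remark 6).

**Assumption A.** For some $L\ge1$ and $\alpha\in[1/2,1]$, and all $t,t'\in[0,T]$ and $x,x'\in\mathbb R^M$,
$$|g(t,x)-g(t',x')|\le L\big(|x-x'|+\sqrt M\,|t-t'|^\alpha\big),\qquad |g(t,0)|\le L\sqrt M.\tag{2}$$

**Assumption B.** $\mathcal E_{\rm aux}\le\varepsilon$, where $\varepsilon\ge1$.

A *sampler* is a randomized algorithm that evaluates $g$ at adaptively chosen points $(t,x)$ and returns a vector, whose law we denote by $\hat\pi$. It knows the constants in the assumptions, and all other computation is free. Bounds on the number of evaluations hold on every run. A sampler has a *fixed schedule with $J$ levels* if all its evaluation times lie in a deterministic set of size $J$.

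Our upper bounds use the following scheme. Let $\Pi$ be a Poisson process of rate $\lambda$. Let $\bar g$ be either $g$ or the rounded version $\bar g(t,x)=g(\gamma\lfloor t/\gamma\rfloor,x)$. Starting from $Z_0\sim\mathcal N(0,I_M)$ and a prescribed $G_0$, solve
$$dZ_t=(-Z_t+2G_t)\,dt+\sqrt2\,dB_t,\qquad dG_t=G_t\,dt+\big(\bar g(t,Z_t)-G_{t-}\big)\,d\Pi_t.\tag{3}$$
Each jump of $\Pi$ costs one evaluation. If $\tau$ and $\tau+h$ are consecutive jump times, then
$$Z_{\tau+h}=e^{-h}Z_\tau+2\sinh(h)\,\bar g(\tau,Z_\tau)+\sqrt{1-e^{-2h}}\,\xi,\qquad \xi\sim\mathcal N(0,I_M).$$
Thus (3) is an exponential Euler scheme with exponentially distributed step sizes.

## 3 Main Results

### 3.1 A Motivating Example: Gaussian Data with Unknown Mean

Let $\pi_{\mathsf D}=\mathcal N(\mu,I_M)$ with $|\mu|\le\sqrt M$, so that $g^*(t,x)=e^{t-T}\mu$. For $\varepsilon\le M$, no sampler can guarantee an error below $\sqrt\varepsilon$. Indeed, when $|\mu|^2=\varepsilon$, the network $g=0$ satisfies Assumption B for both $\mu$ and $-\mu$.

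We say that a sampler *fails* if there are such a Gaussian and a network satisfying Assumptions A and B, and also $\mathcal E_{\rm fwd}\le\varepsilon$, for which
$$W_2(\hat\pi,\pi_{\mathsf D})\ge0.9\sqrt M.$$

**Theorem 1.**

(i) *For all $L,\varepsilon\ge1$, there is a sampler with at most $CL\varepsilon\ell^2$ evaluations that achieves $W_2(\hat\pi,\pi_{\mathsf D})\le C\sqrt\varepsilon$ for every such Gaussian and every network satisfying Assumptions A and B.*

(ii) *Suppose that $C\le L\le\varepsilon/\ell^2$ and $L\varepsilon\le M^{1/(2+2\alpha)}$. Then every sampler with at most $cL\varepsilon/\ell^2$ evaluations fails.*

The proof is in Appendix B.

**Remark 2.** The true score has Lipschitz constant one, so the factor $L$ comes from the network alone. The threshold $L\varepsilon$ is the same, up to logarithms, for every target accuracy between $C\sqrt\varepsilon$ and $0.9\sqrt M$. The proof of (i) uses no regularity in time.

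### 3.2 General Case

#### 3.2.1 Assumptions for the General Case

We keep Assumptions A and B and enlarge the class of data distributions. We do not assume that their scores are Lipschitz.

**Assumption C.** $\pi_{\mathsf D}$ is $m$-strongly log-concave for some $m\in(0,1]$, and $\mathbb E|X_0|^2\le2M$.

The Gaussians of Section 3.1 satisfy Assumption C, so every failure result applies to this class.

#### 3.2.2 Estimates for the General Case

**Theorem 3.** *Let $L\ge C$ and $\varepsilon\ge C\ell$.*

(i) *Every sampler with at most $c\min\{\varepsilon/\ell,\ (M/\ell)^{1/(1+2\alpha)}\}$ evaluations fails.*

(ii) *Every sampler that has a fixed schedule with at most $c(M/\ell)^{1/(2\alpha)}$ levels, and makes at most $M^{10}$ evaluations, fails.*

*In both cases the network can be chosen with $|g|\le C\sqrt M$ and with first and second spatial derivatives bounded by $C$.*

**Theorem 4.** *Let $L\le M$. There is a sampler with at most $CL^2\ell^4\sqrt M$ evaluations, on a fixed schedule with at most $C\ell\,(L\ell\sqrt M)^{1/\alpha}$ levels, such that*
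$$W_2(\hat\pi,\pi_{\mathsf D})\le C\sqrt\varepsilon$$
*whenever Assumptions A, B and C hold. The sampler does not depend on $\varepsilon$.*

Both theorems are proved in Appendix C. Together with Theorem 1(i), they give the following.

**Corollary 5.** *Fix a sufficiently large constant $L$, let $C\ell\le\varepsilon\le cM$, and require $W_2(\hat\pi,\pi_{\mathsf D})\le C\sqrt\varepsilon$.*

(i) *For $\alpha=1/2$, the optimal number of evaluations for Gaussians with unknown mean is $\widetilde\Theta(\min\{\varepsilon,\sqrt M\})$. When $\varepsilon\ge\sqrt M$, it is $\widetilde\Theta(\sqrt M)$ for the whole class of Assumption C.*

(ii) *For every $\alpha\in[1/2,1]$ and for either class, the smallest fixed schedule on which $M^{10}$ evaluations suffice has $\widetilde\Theta(M^{1/(2\alpha)})$ levels.*

In particular, consider a method that makes at most $M^{10}$ evaluations on a fixed grid of mesh $\gamma$. Whatever its order, it fails unless $\sqrt M\gamma^\alpha$ is at most polylogarithmic. This is the combination in Theorem 1 of Bruno et al. when $\alpha=1$, and in their Remark 12 when $\alpha=1/2$.

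**Remark 6.** If $|\hat\theta|+|s(0,0,0)|=O(\sqrt M)$, then Assumption 3 of Bruno et al. implies (2) with $L=O\big((1+\mathsf K_1+\mathsf K_2+\mathsf K_3)(1+T)\big)$. Conversely, each network in Theorem 3 belongs to an extension of their affine family,
$$s(t,\theta,x)=-x+e^{-t}\theta_1+\operatorname{clip}_{[0,1]}(\theta_2/\sqrt M)\,g(T-t,x),\qquad\theta\in\mathbb R^M\times\mathbb R.$$
This family satisfies both versions of their Assumption 3 with absolute constants $\mathsf K_1,\dots,\mathsf K_4$. The parameter $\theta^*=(\mu,0)$ gives the exact score, and $\hat\theta=(0,\sqrt M)$ gives $g$. Their Assumption 1 holds with $\widetilde\varepsilon_{\rm AL}=3M$, which is of the same order as $|\theta^*|^2$. These instances therefore meet all the hypotheses of their Theorem 10.

**Remark 7.** The lower bounds are worst-case statements, and we do not claim that training produces these networks. They require $\varepsilon\ge C\ell$. Theorem 1(i) shows that, for bounded $L$, a polynomial lower bound on evaluations for Gaussians requires a polynomially large $\varepsilon$.

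We determine the number of evaluations only in the ranges stated. In particular, our bounds do not match when $L\gg\varepsilon$, when $\alpha>1/2$ and $\varepsilon\gg M^{1/(1+2\alpha)}$, or for non-Gaussian data with $\varepsilon\ll\sqrt M$.

## 4 Related Work and Comparison

### 4.1 Score Approximation Assumptions

De Bortoli (2022) and Gao et al. (2025) measure the score error along the iterates of a particular scheme. Assumption B refers to no scheme, so it allows all samplers to be compared.

Zhou (2026) shows that a small forward error does not make Euler-type samplers converge in Wasserstein distance. In our setting, forward accuracy alone is insufficient for every sampler with at most $M^{10}$ evaluations, already when $\mathcal E_{\rm fwd}\le C\ell$ (Remark 11). So the assumption of Bruno et al. is what makes sampling possible in this regime.

Zhang et al. (2025) obtain $\widetilde O(\sqrt M)$ steps with randomized midpoints, for Lipschitz estimates with small forward error. Theorem 4 has the same exponent, but it holds in $W_2$ under Assumption B, where the learned and true path laws can be nearly singular.

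### 4.2 Assumptions on the Data Distribution

The closest lower bounds concern targets that are far from log-concave. Xun and Price (2026) prove that $\widetilde\Omega(\sqrt M)$ queries are needed for mixtures supported on random codes. Chen et al. (2026) and Wang and Zhang (2026) determine the optimal trade-off between queries and small forward error for general targets. Wang and Zhang also show that fixing the noise levels can increase the cost.

For well-conditioned log-concave targets and exact gradients, the complexity is subpolynomial (OpenAI, 2026) but superpolylogarithmic (Zhou and Suzuki, 2026). We are not aware of an earlier polynomial lower bound of the present kind, with Gaussian targets and networks of dimension-free smoothness, or of the law $L\varepsilon$.

| Data | Oracle | Metric | Evaluations | Reference |
|---|---|---|---|---|
| General, smoothed | Very small forward error | TV | $\widetilde\Theta(\sqrt M)$ | Xun–Price; Chen et al.; Wang–Zhang |
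| Well-conditioned log-concave | Exact first-order | TV | $e^{\Omega(\ell^{1/3})}$ to $M^{o(1)}$ | Zhou–Suzuki; OpenAI |
| Strongly log-concave | Lipschitz, auxiliary error | $W_2$ | $\le e^{\mathrm{poly}(T)}\mathrm{poly}(M)$ | Bruno et al. |
| Gaussian, unknown mean | Assumptions A, B | $W_2$ | $\widetilde\Theta(L\varepsilon)$ | Theorem 1 |
| Strongly log-concave | A, B, $\alpha=1/2$, $\varepsilon\ge\sqrt M$ | $W_2$ | $\widetilde\Theta(\sqrt M)$ | Corollary 5 |

Several ingredients of the proofs are borrowed.

- Hiding bumps from a quadrature rule goes back to Bakhvalov (see Novak, 1988). Cao et al. (2021) use it for Langevin dynamics.
- Comparing a run with a run on an uninformative oracle is the method of Xun and Price.
- Random evaluation times appear in Shen and Lee (2019) and Kandasamy and Nagaraj (2024).
- Working with the score relative to the Gaussian follows Conforti et al. (2025).
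- Coupling by change of measure is due to Arnaudon et al. (2006). Altschuler and Chewi (2024) develop it for discretization errors.

# Appendix

## A Preliminary Estimates

We use the following standard facts.

**(F1)** Let $dU=-U\,dt+\sqrt2\,dB$ in $\mathbb R^d$, with $U_0=0$ or $U_0\sim\mathcal N(0,I_d)$. Gaussian concentration and a union bound over time intervals give, for $q\ge0$,
$$\mathbb P\Big(\sup_{t\le T}|U_t|>C\sqrt{d+q}\Big)\le(T+1)e^{-q},$$
$$\mathbb P\Big(\sup_{t,t'\le T,\ |t-t'|\le h}|B_t-B_{t'}|>C\sqrt{h(d+q)}\Big)\le(T/h+1)e^{-q}.$$

**(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^d$, $|x|\le1$ and $q\ge0$, then $\mathbb P(\langle u,x\rangle\ge q)\le e^{-dq^2/2}$.

**(F3)** If $\pi$ is $m$-strongly log-concave, then $W_2^2(\nu,\pi)\le(2/m)\mathrm{KL}(\nu\|\pi)$ for all $\nu$, and $\pi(|x|>\mathbb E_\pi|x|+q)\le e^{-mq^2/2}$. For $m\le1$, the forward process preserves $m$-strong log-concavity (Otto and Villani, 2000; Saumard and Wellner, 2014).

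**(F4)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007).

**(F5)** If $I$ is a Hilbert-space-valued martingale starting at zero and $p\ge2$, then $\|\sup_{t\le S}|I_t|\|_p\le p\,\|[I]_S^{1/2}\|_p$ (Burkholder, 1988, combined with Doob's inequality).

The three lemmas below are proved in Appendix D.

**Encoders.** All our lower bounds follow from one reduction. Put $k=\lceil100\ell\rceil$. By (F1), fix $r_0=C_1\sqrt\ell$ so that a stationary Ornstein–Uhlenbeck process of dimension at most $k$ stays in the ball of radius $r_0$ for time $T$, with probability at least $1-1/M$.

An *encoder* with radius $r\in[r_0,\ell^2]$, constant $L_1$ and cost $\mathcal C$ is a random pair $(f,z)$. Here $f:\mathbb R\times\mathbb R^k\to\mathbb R^k$ vanishes for $t\notin(-5,0)$, and $z\in\mathbb R^k$ is called the *key*. Every realization must satisfy two conditions.

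(a) The function $f$ satisfies (2) with constant $L_1$, and
$$|f|\le L_1\sqrt M,\qquad |z|\le\sqrt M,\qquad \int\sup_y|f(t,y)|^2\,dt\le\mathcal C.$$

(b) The solution of $dy_t=(-y_t+2f(t,y_t))\,dt+\sqrt2\,dB_t$ with $y_{-5}\sim\mathcal N(0,I_k)$ satisfies $\mathbb P(|y_0-z|>r)\le3/M$.

Consider algorithms that evaluate $f$ and then list at most $M^{10}$ points. The encoder is *secure* against a class of such algorithms if each of them lists a point within $45r$ of $z$ with probability at most $1/10$.

**Lemma 8.** *Put $t_0=T-\ell/2+\log(C_2r)$, for a sufficiently large absolute constant $C_2$. Consider a sampler with $N\le M^{10}$ evaluations, all at times in a set $\mathcal T\subseteq[0,T]$. Suppose that some encoder is secure against algorithms making $N$ evaluations at times in $\mathcal T-t_0$.*

*Then there are $\mu$ with $|\mu|=\sqrt M$ and a network $g$ satisfying (2) with constant $L_1+C$ such that*
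$$\max\{\mathcal E_{\rm aux},\mathcal E_{\rm fwd}\}\le\mathcal C+Cr^2,\qquad W_2\big(\hat\pi,\mathcal N(\mu,I_M)\big)\ge0.9\sqrt M.$$
*Moreover $|g|\le(L_1+1)\sqrt M$. If $f$ does not depend on $y$, the first two spatial derivatives of $g$ are bounded by $C$. Condition (b) is needed only for the bound on $\mathcal E_{\rm aux}$.*

All our encoders have the form $f(t,y)=\frac12e^{-t}F(t,e^ty)$. In (b), the process $\tilde y_t=e^ty_t$ then satisfies
$$d\tilde y_t=F(t,\tilde y_t)\,dt+d\mathcal M_t,\qquad d\mathcal M_t=\sqrt2\,e^t\,dB_t,\qquad \tilde y_0=y_0.\tag{4}$$

Fix a smooth probability density $\phi$ with compact support in $(0,1)$. Divide $[-2,-1]$ into $n$ equal cells, and put $\phi_j(t)=n\phi(n(t+2)-j+1)$ for $1\le j\le n$. Then $\phi_j$ has integral one and is supported in the interior of cell $j$.

If $\max_j|\zeta_j|\le b$, the function $e^{-t}\sum_j\phi_j(t)\zeta_j$ is bounded by $Cnb$ and is $Cn^2b$-Lipschitz. Hence
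$$\Big\|e^{-t}\sum_j\phi_j(t)\zeta_j\Big\|_{C^\alpha}\le Cn^{1+\alpha}b.\tag{5}$$

**A controlled scheme.** For the upper bounds, let $Y$ solve (1) and let $\Pi$ be independent of $(Y_0,B)$. Define $(\delta,Z',G')$ by $\delta_0=0$, $G'_0=G_0$, $Z'=Y-\delta$ and
$$\dot\delta_t=-L\delta_t+2\big(g(t,Z'_t)-G'_t\big),\qquad dG'_t=G'_t\,dt+\Delta_t\,d\Pi_t,\qquad\Delta_t=\bar g(t,Z'_t)-G'_{t-}.$$
We take $G_0=0$ or $G_0=g(0,Y_0)$. By linear growth and Grönwall's inequality, all these processes are bounded by a deterministic multiple of $1+\sup_t|Y_t|$, so they have finite moments. Put
$$v_t=(L-1)\delta_t+2\big(g(t,Y_t)-g(t,Z'_t)\big),\qquad I_t=\int_0^t\Delta_{t'}\,(d\Pi_{t'}-\lambda\,dt').$$
Then $|v_t|\le3L|\delta_t|$, and $I$ is a martingale.

**Lemma 9.** (i) *Let $\nu\in\mathbb R^M$ and $A_t=G'_t-e^{t}\nu$. Then*
$$\begin{aligned}\delta_t={}&\frac2\lambda\Big(A_t-e^{-Lt}A_0-(L+1)\int_0^te^{-L(t-t')}A_{t'}\,dt'-\int_0^te^{-L(t-t')}dI_{t'}\Big)\\&+2\int_0^te^{-L(t-t')}(g-\bar g)(t',Z'_{t'})\,dt'.\end{aligned}\tag{6}$$

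(ii) *For every $\beta>0$ there are a probability measure $\widetilde{\mathbb P}$ and a process $(Z,G)$ with the following properties. Under $\widetilde{\mathbb P}$, the process $(Z,G)$ has the law of the scheme (3). It equals $(Z',G')$ on the event $\{\int_0^S|v_t|^2dt<\beta\}$. Finally, $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le\beta/4$, and for every random variable $\Phi\ge0$ and every $p>1$,*
$$\widetilde{\mathbb E}\,\Phi\le e^{(p-1)\beta/4}\,\|\Phi\|_{L^{p/(p-1)}(\mathbb P)}.\tag{7}$$

**Lemma 10.** *Under Assumptions A, B and C, with $R=C\sqrt M$ for a sufficiently large $C$,*
$$W_2^2\big(\mathcal L(Y_S),\pi_{\mathsf D}\big)\le C\varepsilon,\qquad\mathbb P\Big(\sup_{t\le S}|Y_t|>R\Big)\le5\varepsilon/M.$$

## B Proofs of the Results for Gaussian Data with Unknown Mean

### B.1 Proof of Theorem 1(i)

Use (3) with $\bar g=g$, $G_0=0$ and $\lambda=C_0L\varepsilon$, where $C_0\ge4$ is a large constant. For a process $H$, write $\|H\|^2=\mathbb E\int_0^S|H_t|^2dt$. Put
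$$A_t=G'_t-e^{t-T}\mu,\qquad e_t=g(t,Z'_t)-e^{t-T}\mu.$$
Then $|A_0|\le1$ and $\Delta_t=e_t-A_{t-}$. By Assumptions A and B,
$$\|e\|\le\sqrt\varepsilon+L\|\delta\|.\tag{8}$$

**Upper bound on $\|A\|$.** Between jumps $\dot A=A$, and at a jump $A$ is reset to $e_t$. Hence
$$\frac d{dt}\mathbb E|A_t|^2=(2-\lambda)\mathbb E|A_t|^2+\lambda\mathbb E|e_t|^2.$$
Integrating gives $(\lambda-2)\|A\|^2\le1+\lambda\|e\|^2$. Therefore
$$\|A\|\le1+2\|e\|,\qquad\|\Delta\|\le1+3\|e\|.\tag{9}$$

**Upper bound on $\|\delta\|$.** Apply (6) with $\nu=e^{-T}\mu$. Its last term vanishes. By Young's convolution inequality, the integral of $A$ has norm at most $\|A\|/L$. By the Itô isometry, the integral against $dI$ has squared norm at most $\lambda\|\Delta\|^2/(2L)$. Since $\lambda\ge L\ge1$,
$$\frac\lambda2\|\delta\|\le3\|A\|+1+\sqrt{\lambda/L}\,\|\Delta\|\le9\sqrt{\lambda/L}\,(1+\|e\|).$$
With (8), this gives
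$$L\|\delta\|\le\frac{18}{\sqrt{C_0\varepsilon}}\big(2\sqrt\varepsilon+L\|\delta\|\big).$$
For large $C_0$ we obtain $L\|\delta\|\le72/\sqrt{C_0}$. Fix $C_0$ so that $\|v\|^2\le9L^2\|\delta\|^2\le1/200$. Then (8) and (9) give $\|A\|\le5\sqrt\varepsilon$.

**Estimating the mean.** From one run of (3), compute
$$\hat\mu=\int_{S-1}^Se^{T-t}G_t\,dt.$$
Apply Lemma 9(ii) with $\beta=1$. Under $\mathbb P$, we have $G=G'$ with probability at least $1-1/200$. On that event, $|\hat\mu-\mu|^2\le e^4\int_0^S|A_t|^2dt$. By Markov's inequality there is a constant $C'$ with
$$\mathbb P\big(|\hat\mu-\mu|>C'\sqrt\varepsilon\big)\le1/100.$$
By (7) with $p=2$, this event has probability at most $e^{1/4}/10<0.13$ for the actual scheme.

Abort the run and return zero if it needs more than $10\lambda S$ evaluations. This happens with probability at most $1/10$. The resulting estimate is within $C'\sqrt\varepsilon$ of $\mu$ with probability at least $3/4$.

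**Final upper bound.** Compute $C\ell$ independent estimates. Select one that lies within $2C'\sqrt\varepsilon$ of more than half of them, or zero if there is none. By Hoeffding's inequality, with probability at least $1-1/M$ more than half of the estimates are within $C'\sqrt\varepsilon$ of $\mu$. In that case the selected estimate is within $3C'\sqrt\varepsilon$ of $\mu$.

Project it onto the ball of radius $\sqrt M$ and add an independent $\mathcal N(0,I_M)$ vector. Then $W_2^2(\hat\pi,\pi_{\mathsf D})\le9C'^2\varepsilon+4$, and the number of evaluations is at most $CL\varepsilon\ell^2$. ∎

### B.2 Proof of Theorem 1(ii)

The encoder traps each coordinate in a well of width about $L^{-1/2}$. A short pulse at a secret time ejects the coordinate to one side, and a drift then amplifies the displacement. Put
$$\Lambda=cL,\qquad n=\lfloor c\Lambda\varepsilon/\ell^2\rfloor,\qquad w=C_3\sqrt{\ell/\Lambda},\qquad V=\Lambda w.$$
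We choose first $C_3$ large, then $c$ small, and then the lower bound on $L$ large. Thus $\Lambda$ is large, and $n\ge\Lambda$ because $\varepsilon/\ell^2\ge L$.

Fix a smooth function $\kappa:\mathbb R^2\to[-1,1]$ that is odd in its second argument and vanishes for $t\notin(-5,0)$. We require in addition that:

- $\kappa\le0$ on $(-\infty,-4]\times[0,\infty)$;
- $\kappa=-1$ on $[-4,-3]\times[1,\infty)$ and on $[-4,-1]\times[1,2]$;
- $\kappa(t,\eta)=\kappa(t,3)$ for $\eta\ge3$;
- $\kappa(t,3)=1$ for $t\in[-2,-1/2]$, and $\kappa(t,3)\ge0$ for $t\ge-1/2$.

Draw $j\in\{1,\dots,n\}$ and $\sigma\in\{\pm1\}^k$ uniformly and independently. Let $t_*$ be the right endpoint of cell $j$. Define
$$F_i(t,\tilde y)=V\kappa(t,\tilde y_i/w)+8w\sigma_i\phi_j(t),\qquad z=V\vartheta\sigma,\qquad r=12w\sqrt k+r_0,$$
where $\vartheta=\int_{t_*}^0\kappa(t,3)\,dt\in[1/2,2]$.

**Condition (a).** The function $f$ is $C\Lambda$-Lipschitz in $y$. We have $w\sqrt k\le C\ell$ and $\Lambda\le n$, and $\eta\,\partial_\eta\kappa$ is bounded. Together with (5), this shows that $|f|$, the Hölder constant of $f$ in time, and $|z|$ are all at most $C\ell n^{1+\alpha}$. This is at most $\sqrt M$, because $n\le M^{1/(2+2\alpha)}/\ell^2$. So we may take
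$$L_1=C\Lambda,\qquad\mathcal C=Ck(V^2+nw^2)\le C\ell^2(\Lambda+n/\Lambda).$$
Also $r\le C\ell$. Our choice of constants and the hypothesis $L\ell^2\le\varepsilon$ give $L_1+C\le L$ and $\mathcal C+Cr^2\le\varepsilon$.

**Condition (b).** Each coordinate of $\mathcal M$ is a Brownian motion run at speed at most $2$. By (F1) with $h=2/\Lambda$ and the choice of $C_3$, with probability at least $1-2/M$ every coordinate satisfies
$$|\tilde y_{-5}|\le\frac V{10},\qquad|\mathcal M_t-\mathcal M_{t'}|\le\frac{w+V(t-t')}{10}\quad(-5\le t'\le t\le0).\tag{10}$$
We follow one coordinate of (4) on this event. By symmetry, assume that $\sigma_i=1$.

1. Until time $-4$ the drift points towards zero, so $|\tilde y_{-4}|\le V/10+(w+V)/10\le0.3V$.

2. If $\tilde y>w$ throughout $[-4,-3]$, then $\tilde y_{-3}\le0.3V-V+0.2V<0$, a contradiction. The case $\tilde y<-w$ is symmetric. So $\tilde y$ visits $[-w,w]$ during $[-4,-3]$.

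3. From that visit until cell $j$ begins, $|\tilde y|<2w$. Indeed, a crossing from $w$ to $2w$ during $[t',t]$ would give $w\le-V(t-t')+(w+V(t-t'))/10$, which is impossible. The same holds on the negative side.

4. Cell $j$ has length at most $1/\Lambda$. During it, the term $V\kappa$ contributes at most $w$ in absolute value, the noise at most $w/5$, and the pulse exactly $8w$. Hence $\tilde y_{t_*}\in[4w,12w]$.

5. For $t\in[t_*,0]$ we have $\int_{t_*}^t\kappa(t',3)\,dt'\ge(t-t_*)/2$. By (10), the path
$$\tilde y_{t_*}+V\int_{t_*}^t\kappa(t',3)\,dt'+\mathcal M_t-\mathcal M_{t_*}$$
stays above $3w$. It therefore solves (4) and equals $\tilde y_t$.

Combining the coordinates gives $|y_0-z|\le12w\sqrt k+|\mathcal M_0-\mathcal M_{t_*}|$. The last vector is a centered Gaussian with covariance at most $I_k$. Its norm exceeds $r_0$ with probability at most $1/M$, which proves (b).

**Security.** Consider an algorithm with $N\le n/20$ evaluations, and run it on $f$ with the pulse removed. This run is independent of $(j,\sigma)$. It evaluates in the interior of cell $j$ with probability at most $1/20$. Otherwise it coincides with the true run.

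Fix $j$ and a ball of radius $45r$. If two keys lie in the ball, their sign vectors differ in at most $(90r/V)^2$ positions. This number is at most $k/4$ for large $\Lambda$, because $r/V\le12\sqrt k/\Lambda+C/\sqrt\Lambda$. By Hoeffding's inequality, the ball contains $z$ with probability at most $e^{-k/8}\le M^{-12}$.

The algorithm therefore succeeds with probability at most $1/20+M^{-2}\le1/10$. Lemma 8 completes the proof. ∎

## C Proofs of the Results in the General Case

### C.1 Proof of Theorem 3

In both parts we take
$$F(t)=\sum_{j=1}^n\phi_j(t)\zeta_j,\qquad z=\sum_{j=1}^n\zeta_j,\qquad r=r_0,$$
with random vectors $\zeta_j\in\mathbb R^k$ of norm at most $b$. By (4), $y_0-z\sim\mathcal N(0,I_k)$, so (b) holds. By (5), condition (a) holds with $L_1=1$ and $\mathcal C=Cn^2b^2$, provided that
$$Cn^{1+\alpha}b\le\sqrt M.\tag{11}$$

A ball of radius $45r_0$ in $\mathbb R^k$ has volume at most $(45r_0\sqrt{2\pi e/k})^k\le C_4^k$. Put $D=\sqrt6\,eC_4$. Suppose that, given what the algorithm has seen, $z$ has density at most $(\sqrt6/D)^k$. Then each listed point succeeds with probability at most $e^{-k}$, and the encoder is secure.

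**Part (i).** Let $N\ge1$ bound the number of evaluations, and put $n=2N$. Take the $\zeta_j$ independent and uniform on $[-D/\sqrt n,D/\sqrt n]^k$. Then $b=D\sqrt{k/n}$ and $\mathcal C\le CN\ell$. Condition (11) holds if $N\le c(M/\ell)^{1/(1+2\alpha)}$.

An evaluation depends on at most one $\zeta_j$, which we reveal to the algorithm. Given the revealed vectors and the algorithm's randomness, at least $n/2$ of the $\zeta_j$ are still independent and uniform. The coordinates of $z$ are then independent and log-concave, with variance at least $D^2/6$. Fact (F4) gives the required density bound.

By Lemma 8, both score errors are at most $CN\ell$. This is at most $\varepsilon$ when $N\le c\varepsilon/\ell$, so the sampler fails.

**Part (ii).** Let $\mathcal T$ be the schedule, let $J=|\mathcal T|$, and put $n=2J$. Choose $J$ cells whose interiors miss $\mathcal T-t_0$. Draw $z$ uniformly from $[-D,D]^k$. Set $\zeta_j=z/J$ on the chosen cells and $\zeta_j=0$ on the others.

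Then $b=D\sqrt k/J$ and $\mathcal C\le C\ell$. Condition (11) holds if $J\le c(M/\ell)^{1/(2\alpha)}$. Every permitted evaluation of $f$ returns zero, so $z$ keeps its density $(2D)^{-k}$. By Lemma 8, the sampler fails on a network whose score errors are at most $C\ell$. ∎

**Remark 11.** Take $f=0$ and $z$ uniform on $[-D,D]^k$. This pair satisfies (a) and is secure against all algorithms, although it violates (b). By the last sentence of Lemma 8, every sampler with at most $M^{10}$ evaluations has error at least $0.9\sqrt M$ on some network satisfying Assumption A with $L=C$ and $\mathcal E_{\rm fwd}\le C\ell$.

### C.2 Proof of Theorem 4

Use (3) with the rounded network, $G_0=g(0,Z_0)$, and
$$\gamma=(32L\ell\sqrt M)^{-1/\alpha},\qquad\lambda=C_0L^2\ell^3\sqrt M.$$
Return $\operatorname{pr}(Z_S)$, where $\operatorname{pr}$ is the projection onto the ball of radius $R$ from Lemma 10. Put $h=20\ell/\lambda$ and $\eta=1/(4L\ell)$. For large $M$ we have $\lambda\le M^3$, $L^2h\le1$ and $\gamma^\alpha\le\sqrt h$. The constants $C$ below do not depend on $C_0$.

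**Upper bound on $\Delta$.** Let $\Omega_0$ be the event on which:

- $\sup_{t\le S}|Y_t|\le R$;
- every subinterval of $[0,S]$ of length $h$ contains a jump of $\Pi$;
- $|B_t-B_{t'}|\le C\sqrt{Mh}$ whenever $|t-t'|\le h$.

By Lemma 10, a union bound over intervals of length $h/2$, and (F1), we have $\mathbb P(\Omega_0^c)\le C\varepsilon/M$.

Let $\tau=S\wedge\inf\{t:|\delta_t|\ge\eta\}$. On $\Omega_0$ and for $t\le\tau$, we have $|Z'_t|\le R+1$. Hence $|\bar g(t,Z'_t)|$ and $|G'_t|$ are at most $CL\sqrt M$. The drift $-Z'+2G'+v$ of $Z'$ (see (14) below) obeys the same bound. Since $Lh\le\sqrt h$, the increments of $Z'$ over times at most $h$ are bounded by $C\sqrt{Mh}$.

If $t'<t$ is the last evaluation time, then $t-t'\le h$ and $G'_{t-}=e^{t-t'}\bar g(t',Z'_{t'})$. By (2) and $\alpha\ge1/2$,
$$|\Delta_t|\le CL\sqrt M\big(\sqrt h+(h+\gamma)^\alpha+h\big)\le CL\sqrt{Mh}=:\bar\Delta.$$

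**Upper bound on $\delta$.** Define $\bar I$ as $I$, but with integrand $\Delta\mathbf 1_{\{|\Delta|\le\bar\Delta\}}$. It equals $I$ on $\Omega_0$ up to time $\tau$, and $[\bar I]_S\le\bar\Delta^2\Pi_S$. By (F5) with $p=\ell$ and Markov's inequality, with probability at least $1-1/M$,
$$\sup_{t\le S}|\bar I_t|\le C\ell\bar\Delta\sqrt{\lambda S}\le CL\ell^2\sqrt M.$$
Let $\Omega_1$ be the intersection of this event with $\Omega_0$.

Apply (6) with $\nu=0$, and integrate the $dI$ term by parts. On $\Omega_1$ and for $t\le\tau$,
$$|\delta_t|\le\frac8\lambda\sup_{t'\le t}|G'_{t'}|+\frac4\lambda\sup_{t'\le t}|I_{t'}|+2\sqrt M\gamma^\alpha\le\frac{C}{C_0L\ell}+\frac\eta4.$$
For large $C_0$ this is at most $\eta/2$. By continuity, $\tau=S$ on $\Omega_1$. Thus $\mathbb P(\Omega_1^c)\le C\varepsilon/M$, and on $\Omega_1$,
$$|\delta_S|\le\eta,\qquad\int_0^S|v_t|^2dt\le9L^2\eta^2S<1/\ell.$$

**Final upper bound.** Apply Lemma 9(ii) with $\beta=1/\ell$, so that $Z=Z'$ on $\Omega_1$. By Lemma 10, an extension of the probability space carries $X\sim\pi_{\mathsf D}$ with $\mathbb E|X-Y_S|^2\le C\varepsilon$. The variable $\Phi=|\operatorname{pr}Z_S-\operatorname{pr}X|^2$ is at most $4R^2$, and
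$$\mathbb E\Phi\le2\eta^2+2\mathbb E|X-Y_S|^2+4R^2\,\mathbb P(\Omega_1^c)\le C\varepsilon.$$
By (7) with $p=\ell$,
$$\widetilde{\mathbb E}\Phi\le e^{1/4}(4R^2)^{1/\ell}(\mathbb E\Phi)^{1-1/\ell}\le C\varepsilon.$$

Let $\tilde\pi$ be the law of $X$ under $\widetilde{\mathbb P}$. Then $\mathrm{KL}(\tilde\pi\|\pi_{\mathsf D})\le\beta/4$. Using (F3) and the fact that $\operatorname{pr}$ is a contraction,
$$W_2(\hat\pi,\pi_{\mathsf D})\le(\widetilde{\mathbb E}\Phi)^{1/2}+W_2(\tilde\pi,\pi_{\mathsf D})+\big(\mathbb E(|X_0|-R)_+^2\big)^{1/2}\le C\sqrt\varepsilon.$$

Finally, return zero if $\Pi_S>2\lambda S$. This has probability at most $1/M$, so it changes the output law by at most $R/\sqrt M\le C$ in $W_2$. The sampler then makes at most $1+2\lambda S$ evaluations, on at most $1+T/\gamma$ levels. ∎

## D Proofs of the Preliminary Results

### D.1 Proof of Lemma 8

Write $y$ for the first $k$ coordinates of $x$. Independently of $(f,z)$, draw a uniform unit vector $u$ supported on the other $M-k$ coordinates, and put $\mu=\sqrt M\,u$.

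Let $\rho=C_2r$ with $C_2\ge e^5$. Then $5\le t_0\le S-2$. We shift time so that $t_0$ becomes $0$. In the shifted time,
$$g^*(t,x)=a(t)u,\qquad a(t)=\rho e^t\le\sqrt M.$$
The integral of $a^2$ over the whole horizon is at most $M/2$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi(t)=\psi(2-2t)$, which vanishes for $t\le0$ and equals $1$ for $t\ge1/2$. Let $R_1=C\sqrt M$, with a large constant chosen before $C_2$. Define
$$\Gamma(t,x)=\psi(t)\,\psi\Big(\frac{|y-e^{-t}z|}{3r}\Big)+(1-\psi(t))\,\psi\Big(3-\frac{8\langle u,x\rangle}{a(t)}\Big)\psi\Big(\frac{|x|}{R_1}\Big),$$
$$g(t,x)=(f(t,y),0)+\chi(t)\,a(t)\,\Gamma(t,x)\,u.\tag{12}$$
Thus the network first discloses $u$ only near the key, and later only at points already correlated with $u$.

**Regularity.** Consider the scalar function $\chi a\Gamma$, which lies in $[0,\sqrt M]$. Its first summand is supported in $0\le t\le2$, where $a/r\le C$. In its second summand, $1\le a\le R_1$, and $\langle u,x\rangle/a\in[1/8,1/4]$ wherever the corresponding cutoff is not locally constant.

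Together with $|z|\le\sqrt M$, these facts bound the first two spatial derivatives of $\chi a\Gamma$ by $C$ and its time derivative by $C\sqrt M$. A function bounded by $\sqrt M$ and $C\sqrt M$-Lipschitz in time has $\alpha$-Hölder constant at most $C\sqrt M$. This proves the regularity claims.

**Upper bound on $\mathcal E_{\rm aux}$.** Fix $(f,z,u)$. Let $U$ be the stationary Ornstein–Uhlenbeck process with the same initial value and noise as $Y$, and let $U^y$ denote its first $k$ coordinates. The first $k$ coordinates $y_t$ of $Y$ solve the equation in (b). By (b) and (F1), with probability at least $1-C/M$,
$$|y_0-z|\le r,\quad\sup_t|U_t^y|\le r,\quad\sup_t|\langle u,U_t\rangle|\le r,\quad\sup_t|U_t|\le R_1-3\sqrt M.\tag{13}$$

Let $\bar Y$ solve (1) with $\Gamma$ replaced by $1$ in (12). For $t\ge0$,
$$\bar Y_t=U_t+\big(e^{-t}(y_0-U_0^y),0\big)+\bar a(t)u,\qquad\bar a(t)=2\int_0^te^{-(t-t')}\chi(t')a(t')\,dt'.$$
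We have $0\le\bar a\le a$, and $\bar a(t)\ge(1-e^{-1})a(t)\ge a(t)/2$ for $t\ge1$. On the event (13), it follows that:

- the first $k$ coordinates of $\bar Y_t$ are within $3r$ of $e^{-t}z$ for $t\ge0$;
- $|\bar Y_t|\le R_1$ for $t\ge0$;
- $\langle u,\bar Y_t\rangle\ge a(t)/2-r\ge a(t)/4$ for $t\ge1$.

Hence $\Gamma(t,\bar Y_t)=1$ for all $t\ge0$. Equation (1) has a unique solution for each noise path, so $Y=\bar Y$ on (13). On this event,
$$|g-g^*|^2(t,Y_t)=|f(t,y_t)|^2+(1-\chi(t))^2a(t)^2.$$
Off this event we use $|g-g^*|^2\le|f|^2+a^2$, which holds everywhere. Therefore
$$\mathcal E_{\rm aux}\le\mathcal C+\int_{-\infty}^{1/2}a^2\,dt+\frac CM\cdot\frac M2\le\mathcal C+Cr^2.$$

**Upper bound on $\mathcal E_{\rm fwd}$.** The forward marginal at shifted time $t$ is $\mathcal N(a(t)u,I_M)$. For $t\ge2$, it gives probability at least $1-C/M$ to $\{\Gamma(t,\cdot)=1\}$. Hence
$$\mathcal E_{\rm fwd}\le\mathcal C+\int_{-\infty}^2a^2\,dt+C\le\mathcal C+Cr^2.$$

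**Lower bound on $W_2$.** Run the sampler, with the same internal randomness, on $g_0=(f,0)$. The queries $(t_i,x_i)$ and the output of this run are independent of $u$. The replies of $g$ and $g_0$ can differ at $(t_i,x_i)$ only in two cases:

1. $t_i\in[0,2]$ and $|e^{t_i}y_i-z|\le6e^2r\le45r$;
2. $|x_i|\le2R_1$ and $\langle u,x_i\rangle\ge\rho/8$.

By security, applied to the list $(e^{t_i}y_i)_i$, the first case occurs for some $i$ with probability at most $1/10$. By (F2), the second has probability at most $M^{-11}$ for each $i$, provided that $C_2$ is large. So the runs on $g$ and $g_0$ coincide with probability at least $9/10-1/M$.

Let $E_u=\{x:|x|\le4\sqrt M,\ \langle u,x\rangle\ge\rho\}$. By (F2), the output of the run on $g_0$ lies in $E_u$ with probability at most $M^{-11}$. Some realization of $(f,z,u)$ therefore satisfies
$$\hat\pi(E_u)\le1/10+2/M.$$

A vector $X\sim\mathcal N(\mu,I_M)$ satisfies $|X|\le3\sqrt M$ and $\langle u,X\rangle\ge\sqrt M-r$ with probability $1-o(1)$. It is then at distance at least $\sqrt M-r-\rho$ from the complement of $E_u$. Every coupling of $\hat\pi$ and $\mathcal N(\mu,I_M)$ thus has quadratic cost at least $(9/10-o(1))M>(0.9)^2M$. ∎

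### D.2 Proof of Lemma 9

(i) Variation of constants gives
$$\delta_t=2\int_0^te^{-L(t-t')}\big(\Delta_{t'}+(g-\bar g)(t',Z'_{t'})\big)\,dt'.$$
Since $dA=A\,dt+\Delta\,d\Pi$, we have $\lambda\Delta\,dt=dA-A\,dt-dI$. Substituting this and integrating the $dA$ term by parts gives (6).

(ii) Subtracting the equation for $\delta$ from (1) gives
$$dZ'_t=(-Z'_t+2G'_t+v_t)\,dt+\sqrt2\,dB_t.\tag{14}$$
Let $\bar v$ equal $v$ until $\int_0^t|v|^2$ reaches $\beta$, and zero afterwards. Define
$$\widetilde B_t=B_t+\frac1{\sqrt2}\int_0^t\bar v\,dt',\qquad\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\mathcal D=\exp\Big(-\frac1{\sqrt2}\int_0^S\langle\bar v,dB\rangle-\frac14\int_0^S|\bar v|^2dt\Big).$$

Apply Girsanov's theorem in the filtration that contains $Y_0$ and all of $\Pi$ at time zero. It shows that $(Y_0,\Pi,\widetilde B)$ has the same law under $\widetilde{\mathbb P}$ as $(Y_0,\Pi,B)$ under $\mathbb P$. Let $(Z,G)$ solve (3) with these inputs. By (14), it equals $(Z',G')$ whenever $\bar v=v$.

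Since $\int_0^S|\bar v|^2dt\le\beta$, we have $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le\beta/4$ and $\mathbb E\mathcal D^p\le e^{p(p-1)\beta/4}$. Hölder's inequality gives (7). ∎

### D.3 Proof of Lemma 10

The process $Y^*_t=X_{T-t}$ solves (1) with $g^*$ in place of $g$ and with initial law $p_T$. On $[0,S]$ the function $g^*$ is globally Lipschitz in $x$, because
$$-(1-e^{-2t})^{-1}I_M\preceq\nabla^2\log p_t\preceq0.$$

The law $p_T$ is a mixture of the Gaussians $\mathcal N(e^{-T}x,(1-e^{-2T})I_M)$. By convexity of relative entropy,
$$\mathrm{KL}\big(\mathcal N(0,I_M)\,\|\,p_T\big)\le\frac{e^{-2T}(M+\mathbb E|X_0|^2)}{2(1-e^{-2T})}\le3.$$
Girsanov's theorem then gives, for the path laws on $[0,S]$,
$$\mathrm{KL}\big(\mathcal L(Y)\,\|\,\mathcal L(Y^*)\big)\le3+\varepsilon.\tag{15}$$

By (F3), $W_2^2(\mathcal L(Y_S),p_\epsilon)\le2(3+\varepsilon)/m$. Also
$$W_2^2(p_\epsilon,\pi_{\mathsf D})\le\mathbb E|X_\epsilon-X_0|^2\le2M\epsilon^2+2M\epsilon\le4.$$
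This proves the first claim.

By (F1) and (F3), $\mathbb P(\sup_t|Y^*_t|>R)\le e^{-M}$. For probability measures $P,Q$ and any event $E$,
$$Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\log2.$$
With (15), this yields $\mathbb P(\sup_t|Y_t|>R)\le(\varepsilon+4)/M\le5\varepsilon/M$. ∎
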